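\documentclass[11pt]{article}
\usepackage[margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\VR}{\mathbf{R}}
\newcommand{\Dsf}{\mathsf{D}}
\newcommand{\Ch}{\mathcal{H}}
\newcommand{\eps}{\varepsilon}
\newcommand{\supp}{\operatorname{supp}}

\title{Second order topological expansions along measures\\ and the role of codimension two}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For the equation $-\Delta u+\gamma u=f_\Omega$, a spherical hole leads to a second order Taylor expansion in its volume in dimension two, whereas in dimension three a term of intermediate order appears. We ask whether other holes can avoid this term. In any dimension $d\ge2$ we allow arbitrary measurable holes of volume $t$ that concentrate on a probability measure $\mu$, away from the boundary and the interface.

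We bound the least possible $L^1$ remainder of the first order expansion of the state from above and below by packings of balls. This characterises the measures for which suitable holes produce no intermediate term in the $L^2$ tracking functional, for all targets in $H^1\cap C$. These measures do not charge sets of dimension less than $d-2$. If the holes consist of disjoint balls, their number must be at least of order $t^{1-d/2}$, and this order can be attained.

Suppose that the $(d-2)$-dimensional density $\Theta$ of $\mu$ exists and that the density ratios have an integrable majorant, which is always true in the plane. We then construct holes along which the state and two tracking functionals have second order Taylor expansions. The second derivative of the cost contains the correction $\frac1{4\pi}\int\Theta\,\Delta DJ\,d\mu$, where $DJ$ is the topological derivative, with the same constant in every dimension. No choice of holes reduces the corresponding concentration in the remainder of the state. For singular measures with bounded density ratios and an order-two density, the formula holds in logarithmic mean.
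\end{abstract}

\tableofcontents

\section{Introduction}

Let $\Dsf\subset\VR^d$, $d\ge2$, be a hold-all domain, and for $\Omega\subset\Dsf$ let $u_\Omega$ solve
\begin{equation}\label{eq:state}
\left\{\begin{alignedat}{2}
-\Delta u_\Omega+\gamma u_\Omega&=f_\Omega&&\quad\text{in }\Dsf,\\
u_\Omega&=g&&\quad\text{on }\Gamma,\\
\partial_nu_\Omega&=h&&\quad\text{on }\Gamma_N.
\end{alignedat}\right.
\end{equation}
Here $\gamma\ge0$, and $f_\Omega$ equals a constant $f_1$ on $\Omega$ and a different constant $f_2$ elsewhere. We are interested in the behaviour of the tracking functionals
\begin{equation}
J_1(\Omega)=\int_\Dsf(u_\Omega-u_r)^2\,dx,\qquad J_2(\Omega)=\int_{\Gamma_N}(u_\Omega-u_r)^2\,ds
\end{equation}
when $\Omega$ is changed on a set of small volume $t$. We call such a set a hole, whether material is added or removed and whether or not the set is connected.

For a hole that shrinks to a point, the first order term is the topological derivative $DJ(\Omega)$; see \cite{SZ,GGM} and the monograph \cite{NS}. Expansions of arbitrary order for $\gamma=0$ and one rescaled hole are given in \cite{BGS}, and finitely many balls are used for reconstruction problems in \cite{CLN,HLN}. Our starting point is the work of Sturm \cite{St}, who treats finitely many balls for $d\in\{2,3\}$ and expresses the expansion through first and second topological state derivatives. For one ball $B_\eps(x_1)$ of volume $t$ and a smooth target, his result for $J=J_1$ can be written as
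\begin{equation}\label{eq:ball}
J(\Omega_t)=J(\Omega)+t\,DJ(\Omega)(x_1)+\frac{t\eps^2}{2(d+2)}\Delta DJ(\Omega)(x_1)+t^2\int_\Dsf(d_{x_1}u_\Omega)^2\,dx+o(t^2).
\end{equation}
The third term has order $t^{1+2/d}$. Thus \eqref{eq:ball} is a Taylor expansion in the volume for $d=2$ but not for $d=3$, and it is observed in \cite{St} that the reason is geometric. This suggests a question. \emph{Is the intermediate term forced by the dimension or by the ball? Which holes give a Taylor expansion in the volume, and what is the second derivative along them?}

At first order, general holes are well understood. Capdeboscq and Vogelius \cite{CV} describe arbitrary conductivity inclusions of small volume by a limit measure. Delfour \cite{De} defines topological derivatives along dilations of rectifiable sets, and Baumann, Mazari-Fouquer and Sturm \cite{BMS} introduce the first topological state derivative for such dilations. We are not aware of second order results in which the holes are left free. We show that the relevant quantity is the codimension of the set on which the holes concentrate. A point in the plane and a curve in space obey the same formula.

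Several of our tools are classical. The holes are built from partial balayage, which is the weak form of Hele-Shaw flow \cite{GS,GaS}. Estimating distances in function spaces by packings and Whitney-type smoothing is a technique from interpolation theory \cite{KK}. We also use Preiss's theorem \cite{Pr} and the order-two density of Bedford and Fisher \cite{BF}.

\paragraph{Key contributions}
\begin{itemize}
\item upper and lower bounds for the intermediate order of the state, for every limit measure
\item a necessary and sufficient condition for its absence in $J_1$ for all targets in $H^1\cap C$
\item second topological state derivatives along rectifiable measures of codimension two with an integrable majorant for the density ratios, with an optimal singular part
\item the least order of the number of balls that removes the intermediate term
\end{itemize}

\subsection{Overview of the results}
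\subsubsection{The intermediate order}
Let $\mu$ be a probability measure with compact support in $\Dsf\setminus\partial\Omega$, and set
\begin{equation}\label{eq:P}
P_\mu(t):=\sup\Big\{\sum_i\eps_i^{d+2}:\ B_{\eps_i}(x_i)\text{ pairwise disjoint},\ |B_{\eps_i}(x_i)|\le t\,\mu(B_{\eps_i}(x_i))\Big\}.
\end{equation}
The empty sum is zero. Theorem~\ref{thm:criterion} states that there are holes $\omega_t$ of volume $t$ with
\[
J_1(\Omega\triangle\omega_t)=J_1(\Omega)+t\int DJ_1(\Omega)\,d\mu+O(t^2)\quad\text{for every }u_r\in H^1(\Dsf)\cap C(\Dsf)
\]
if and only if $P_\mu(t)=O(t^2)$. For $d=3$ we obtain the following picture.
\begin{itemize}
\item The condition fails if $\mu$ charges a point, or any set of dimension less than one. No choice of shapes helps in this case.
\item A measure supported on a $C^1$ curve satisfies it exactly when it has an $L^2$ density.
\item Holes made of disjoint balls need at least a constant times $t^{-1/2}$ balls. For the uniform measure on a segment this order suffices.
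\end{itemize}

\subsubsection{The second order term}
Assume that the ratios $\mu(B_r(x))/(\alpha_{d-2}r^{d-2})$ have a $\mu$-integrable majorant and converge $\mu$-a.e.\ to $\Theta(x)$ as $r\searrow0$. Set $[\mu]:=\Theta\mu$. In Theorem~\ref{thm:taylor} we prove that suitable holes satisfy
\begin{equation}\label{eq:intro}
\begin{split}
J_1(\Omega\triangle\omega_t)=J_1(\Omega)&+t\int DJ_1(\Omega)\,d\mu\\
&+\frac{t^2}2\Big(\int_\Dsf2(d_\mu u_\Omega)^2\,dx+\frac1{4\pi}\int\Delta DJ_1(\Omega)\,d[\mu]\Big)+o(t^2),
\end{split}
\end{equation}
and likewise for $J_2$. Here $d_\mu u_\Omega$ is the first state derivative along $\mu$. The measure $[\mu]$ enters like the quadratic variation in It\^o's formula.
\begin{itemize}
\item For $d=2$ the assumption always holds, and $[\mu]=\sum_x\mu(\{x\})^2\delta_x$.
\item For a density $\theta\in L^2$ on a $C^1$ manifold of codimension two, $[\mu]=\theta^2\Ch^{d-2}$.
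\item The singular part of the second state derivative is a multiple of $[\mu]$. The modulus of the remainder of the state concentrates at least this much for any holes (Theorem~\ref{thm:second}).
\item For the natural measure on a strongly separated self-similar set of dimension $d-2\ge1$, formula \eqref{eq:intro} holds in logarithmic mean, with the order-two density in place of $\Theta$.
\end{itemize}

\paragraph{Notation}
Throughout, $d\ge2$ and $m:=d-2$. The domain $\Dsf$ is bounded and Lipschitz, and $\partial\Dsf$ is the disjoint union of measurable sets $\Gamma,\Gamma_N$, where $\Gamma$ has positive surface measure if $\gamma=0$. The datum $g$ is the trace of an $H^1$ function and $h\in L^2(\Gamma_N)$. We fix an open set $\Omega\subset\Dsf$ and write $U:=\Dsf\setminus\partial\Omega$ and $L:=-\Delta+\gamma$. The function $c$ equals $f_2-f_1$ on $\Omega$ and $f_1-f_2$ on $\Dsf\setminus\overline\Omega$, so it is locally constant on $U$. Balls are open, $B_r:=B_r(0)$ and $B:=B_1$. The volume of the unit ball of $\VR^k$ is $\alpha_k$, with $\alpha_0=1$. We denote Hausdorff measure by $\Ch^k$ and the usual fundamental solution of $-\Delta$ by $E$. A \emph{manifold} is an embedded $C^1$ submanifold of $U$ of dimension $m$; for $d=2$ it is a point. Constants $C$ may change from line to line and do not depend on $t$. For covering and differentiation theorems we refer to \cite{Ma}.

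\section{Holes that concentrate on a measure}

\subsection{Directions and the first topological state derivative}
The form $a(v,\varphi):=\int_\Dsf\nabla v\cdot\nabla\varphi+\gamma v\varphi\,dx$ is coercive on the space $H^1_\Gamma(\Dsf)$ of $H^1$ functions vanishing on $\Gamma$. Let $G:L^2(\Dsf)\to H^1_\Gamma(\Dsf)$ be the corresponding solution operator, which is symmetric. Interior regularity gives $\|G\phi\|_{C^1(K)}\le C_K\|\phi\|_{L^{d+1}(\Dsf)}$ for compact $K\subset\Dsf$. Hence, for a signed measure $\nu$ on $K$, the identity
\[
\int_\Dsf\phi\,G\nu\,dx=\int G\phi\,d\nu\qquad\text{for all }\phi\in L^{d+1}(\Dsf)
\]
defines a function $G\nu$ with $\|G\nu\|_{L^1(\Dsf)}\le C_K|\nu|(K)$.

\begin{definition}
\begin{itemize}
\item[(a)] A direction is a Borel probability measure $\mu$ with compact support in $U$. The first topological state derivative along $\mu$ is $d_\mu u_\Omega:=G(c\mu)$.
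\item[(b)] For a measurable set $\omega\Subset U$ we define the remainder
\[
R_\omega:=u_{\Omega\triangle\omega}-u_\Omega-|\omega|\,d_\mu u_\Omega=G\big(c(\chi_\omega-|\omega|\mu)\big),
\]
and we set $\ell_\mu(t):=\inf\{\|R_\omega\|_{L^1(\Dsf)}:\omega\Subset U,\ |\omega|=t\}$.
\item[(c)] A family of holes $(\omega_t)_{0<t\le t_0}$ consists of measurable subsets of one compact subset of $U$, with $|\omega_t|=t$. We write $\Omega_t:=\Omega\triangle\omega_t$, $u_t:=u_{\Omega_t}$ and $R_t:=R_{\omega_t}$.
\end{itemize}
\end{definition}

For $\mu=\delta_{x_1}$ we recover the derivative $d_{x_1}u_\Omega$ of \cite{BMS,St}.

\begin{lemma}\label{lem:identities}
\begin{itemize}
\item[(a)] If $f\in C^1_c(U)$ has a bounded Laplacian and $|\omega|=t$, then
\[
\int_\Dsf R_\omega\,L(f/c)\,dx=\int_\omega f\,dx-t\int f\,d\mu .
\]
\item[(b)] If $w\in L^1(\VR^d)$ has compact support in $U$ and $\Delta w$ is a measure, then
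\[
G(c\Delta w)=\gamma G(cw)-cw.
\]
\end{itemize}
\end{lemma}
\begin{proof}
Part (a) follows from $G(L(f/c))=f/c$. For (b) let $\phi\in C_c^\infty(\Dsf)$. Then $G\phi$ is smooth in $\Dsf$, and $\int cG\phi\,d(\Delta w)=\int cw\,\Delta G\phi\,dx=\int cw(\gamma G\phi-\phi)\,dx$.
\end{proof}

By (a), the estimate $\|R_t\|_{L^1}=o(t)$ forces $\chi_{\omega_t}/t$ to converge weakly to $\mu$. An example without a PDE shows why codimension two should matter.

\begin{example}\label{ex:tube}
Let $d=3$ and $J(\Omega)=\int_\Omega f\,dx$ with $f$ smooth. Let $\Sigma\subset\Dsf\setminus\overline\Omega$ be a smooth simple closed curve of length one with curvature vector $H$, and let $\omega_t$ be the round tube of radius $\sqrt{t/\pi}$ around it. For small $t$ we have $|\omega_t|=t$ and
\[
J(\Omega_t)=J(\Omega)+t\int_\Sigma f\,ds+\frac{t^2}2\,\frac1{4\pi}\int_\Sigma\Delta f-H\cdot\nabla f\,ds+o(t^2).
\]
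\end{example}
\begin{proof}
In terms of the normal coordinate $z$, the volume element is $(1-H\cdot z)\,dz\,ds$. Taylor's formula gives the second order term $\frac{t^2}{8\pi}\int_\Sigma\Delta f-\nabla^2f\,\tau\cdot\tau-2H\cdot\nabla f\,ds$, where $\tau$ is the unit tangent. The function $\nabla^2f\,\tau\cdot\tau+H\cdot\nabla f$ is the second derivative of $f$ along $\Sigma$, so its integral vanishes.
\end{proof}

This computation uses the curvature and does not extend to rough directions. The holes constructed below produce no curvature term.

\subsection{Auxiliary results: partial balayage and approximation by balls}
By Newton's theorem, $k_r:=E-E*(\chi_{B_r}/|B_r|)$ is non-negative and vanishes outside $B_r$. It satisfies
\begin{equation}\label{eq:kr}
\delta_0+\Delta k_r=\frac{\chi_{B_r}}{|B_r|},\qquad\int k_r\,dx=\frac{r^2}{2(d+2)},
\end{equation}
where the second identity follows by testing the first with $|x|^2$.

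Let $\nu$ be a finite positive measure with compact support. We call $w\in L^1(\VR^d)$ a \emph{supersolution} for $\nu$ if $w\ge0$ and $\nu+\Delta w\le1$ in the sense of distributions.

\begin{lemma}[{\cite{GS,GaS}}]\label{lem:balayage}
There is a smallest supersolution $w[\nu]$. It has compact support and a lower semicontinuous representative for which
\[
\nu+\Delta w[\nu]=\chi_{\{w[\nu]>0\}}+\nu|_{\{w[\nu]=0\}}.
\]
\end{lemma}

For a direction $\mu$ we always write
\begin{equation}\label{eq:wt}
w_t:=w[t\mu],\qquad\beta_t:=t\mu+\Delta w_t .
\end{equation}
Thus $\beta_t$ is a function with values in $[0,1]$ and integral $t$, and $\beta_t=1$ a.e.\ on $\{w_t>0\}$. If $\mu$ is singular with respect to Lebesgue measure, then $\beta_t=\chi_{\{w_t>0\}}$.

\begin{lemma}\label{lem:balls}
Let $0\le\beta\le1$ have compact support in an open set $V\Subset U$, and let $\int\beta\,dx=t>0$. For every $\delta>0$ there is a finite union $\omega\subset V$ of disjoint balls with $|\omega|=t$ and $\|G(c(\chi_\omega-\beta))\|_{L^1(\Dsf)}\le\delta$.
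\end{lemma}
\begin{proof}
Take a grid of mesh $1/j$. In each open cube $Q$ of the grid, Vitali's theorem provides finitely many disjoint balls which, after shrinking, have total volume $(1-1/j)\int_Q\beta\,dx$. Add one ball of volume $t/j$ centred at a fixed point of $V\setminus\supp\beta$. For large $j$ all these balls are disjoint and lie in $V$. The characteristic functions of their unions converge weakly in $L^2$ to $\beta$, and $G$ is compact on $L^2(\Dsf)$.
\end{proof}

\section{The intermediate order of $u_\Omega$ and packings of balls}
We call a ball \emph{$t$-heavy} if its volume is at most $t$ times its $\mu$-measure. These are the balls that appear in \eqref{eq:P}.

\begin{theorem}\label{thm:packing}
For every direction $\mu$ there is a constant $C>0$ such that, for all small $t>0$,
\[
C^{-1}P_\mu(2^{-d-1}t)\le\ell_\mu(t)\le C\,P_\mu(2^dt).
\]
\end{theorem}

The proof rests on two lemmas, one for each inequality.

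\subsection{Spreading the measure}

\begin{lemma}\label{lem:spread}
Let $\mu$ be a finite positive measure with compact support and let $t>0$. Then $w[t\mu]$ is supported within distance $C(t\mu(\VR^d))^{1/d}$ of $\supp\mu$, and
\begin{align}
\int w[t\mu]\,dx&\le CP_\mu(2^dt),\label{eq:spread1}\\
t\,r^2\mu\big(\{x:B_r(x)\text{ is $2^dt$-heavy}\}\big)&\le CP_\mu(2^dt)\quad\text{for all }r>0.\label{eq:spread2}
\end{align}
The constant $C$ depends only on $d$.
\end{lemma}
\begin{proof}
Set $s:=2^dt$ and
\[
\rho(x):=\sup\big\{(\eps-\tfrac14|x-y|)_+:\ B_\eps(y)\text{ is $s$-heavy}\big\},
\]
with $\rho=0$ if there is no such ball. The function $\rho$ is $\frac14$-Lipschitz and $|B|\rho^d\le s\mu(\VR^d)$. A ball $B_\eps(y)$ with $\eps>\rho(y)$ is not $s$-heavy. In particular, the differentiation theorem shows that $s\mu\le1$ on $Z:=\{\rho=0\}$. Define
\[
w(y):=t\int_{\VR^d\setminus Z}k_{\rho(x)}(y-x)\,d\mu(x).
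\]
By \eqref{eq:kr} we have
\[
t\mu+\Delta w=t\mu|_Z+\beta,\qquad\beta(y):=t\int_{\{x:\,|x-y|<\rho(x)\}}\frac{d\mu(x)}{|B_{\rho(x)}|}.
\]
If $|x-y|<\rho(x)$, then $\frac45\rho(y)\le\rho(x)\le\frac43\rho(y)$. Hence $\beta=0$ on $Z$, and elsewhere
\[
\beta(y)\le t\,\frac{\mu(B_{4\rho(y)/3}(y))}{|B_{4\rho(y)/5}|}\le\frac ts\Big(\frac53\Big)^d\le1 .
\]
So $w$ is a supersolution and $w[t\mu]\le w$, which proves the claim on the support. The same comparison of $\rho(x)$ and $\rho(y)$ gives
\begin{equation}\label{eq:rho}
2(d+2)\int w\,dx=t\int\rho^2\,d\mu\le\frac{16}9\int\rho^2\beta\,dy\le\frac{16}9\int\rho^2\,dy .
\end{equation}
By Vitali's covering lemma there are disjoint $s$-heavy balls $B_{\eps_j}(x_j)$ such that every $s$-heavy ball $B_\eps(y)$ meets one of them with $\eps\le2\eps_j$. If $|x-y|<4\eps$, then $|x-x_j|<11\eps_j$ for this $j$. Therefore $\rho\le\sup_j2\eps_j\chi_{B_{11\eps_j}(x_j)}$ and $\int\rho^2\,dy\le CP_\mu(s)$. Now \eqref{eq:rho} yields \eqref{eq:spread1}. It also yields \eqref{eq:spread2}, because $\rho(x)\ge r$ whenever $B_r(x)$ is $s$-heavy.
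\end{proof}

\subsection{Testing an arbitrary hole}
Fix $\psi\in C_c^\infty(B)$ with $\chi_{B_{1/2}}\le\psi\le1$ and set $\psi_{x,\eps}(y):=\psi((y-x)/\eps)$. Let $\omega\Subset U$ have volume $t$. We call a ball $B_\eps(x)\subset U$ with $\eps\le1$ \emph{unbalanced} if
\begin{equation}\label{eq:unbalanced}
\Big|\int_\omega\psi_{x,\eps}\,dy-t\int\psi_{x,\eps}\,d\mu\Big|\ge2^{-d-1}|B_\eps|.
\end{equation}
Let $N(\omega)$ be the supremum of $\sum_i\eps_i^{d+2}$ over all finite disjoint families of unbalanced balls.

\begin{lemma}\label{lem:test}
Let $\mu$ be a direction. The following holds for all small $t$, uniformly in $\omega$.
\begin{itemize}
\item[(a)] $P_\mu(2^{-d-1}t)\le CN(\omega)$.
\item[(b)] $N(\omega)\le C\|R_\omega\|_{L^1(\Dsf)}$.
\item[(c)] If $|\int_\Dsf\phi R_\omega\,dx|\le\Lambda t^2(\|\phi\|_{L^\infty}+\|\phi\|_{H^1})$ for all $\phi\in C_c^\infty(\Dsf)$, then $N(\omega)\le C_\Lambda t^2$.
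\end{itemize}
\end{lemma}
\begin{proof}
\emph{ad (a):} Let $B_\eps(x)$ be $2^{-d-1}t$-heavy. It meets $\supp\mu$ and has volume at most $t$, so $B_{2\eps}(x)\subset U$ and $2\eps\le1$ for small $t$. Since $t\int\psi_{x,2\eps}\,d\mu\ge2|B_{2\eps}|$, the doubled ball is unbalanced. Given finitely many disjoint balls of this kind, select greedily, by decreasing radius, a subfamily whose doubles are disjoint. Each original ball $B_{\eps_i}(x_i)$ then lies in $B_{5\eps_j}(x_j)$ for some selected $j$ with $\eps_j\ge\eps_i$. Comparing volumes, the balls assigned to $j$ satisfy $\sum_i\eps_i^{d+2}\le5^d\eps_j^{d+2}$. Summing over $j$ proves (a).

\emph{ad (b):} For finitely many disjoint unbalanced balls set $f:=\sum_i\pm\eps_i^2\psi_{x_i,\eps_i}$, with the signs of the differences in \eqref{eq:unbalanced}, and $\phi:=L(f/c)$. Lemma~\ref{lem:identities} and scaling give
\begin{equation}\label{eq:bumps}
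\sum_i\eps_i^{d+2}\le C\int_\Dsf\phi R_\omega\,dx,\qquad\|\phi\|_{L^\infty}\le C,\qquad\|\phi\|_{H^1}^2\le C\sum_i\eps_i^{d-2}.
\end{equation}
The first two inequalities prove (b).

\emph{ad (c):} Summing \eqref{eq:unbalanced} over a disjoint family gives $\sum_i\eps_i^d\le Ct$. So the balls with $\eps_i^2\le t$ contribute at most $Ct^2$. For the remaining balls we have $\sum_i\eps_i^{d-2}\le X:=t^{-2}\sum_i\eps_i^{d+2}$. Applying \eqref{eq:bumps} to them gives $X\le C\Lambda(1+\sqrt X)$, and hence $X\le C_\Lambda$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:packing}]
The lower bound is Lemma~\ref{lem:test}, (a) and (b). For small $t$, the function $w_t$ is supported in a fixed compact subset of $U$. Lemmas~\ref{lem:balls}, \ref{lem:identities} and \ref{lem:spread} give
\[
\ell_\mu(t)\le\|G(c\Delta w_t)\|_{L^1(\Dsf)}\le C\int w_t\,dx\le CP_\mu(2^dt).\qedhere
\]
\end{proof}

\begin{corollary}\label{cor:dimension}
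Let $\mu$ be a direction.
\begin{itemize}
\item[(a)] Let $0\le s<d$ and suppose that $C^{-1}r^s\le\mu(B_r(x))\le Cr^s$ for $x\in\supp\mu$ and $r\le1$. Then $\ell_\mu(t)$ is comparable to $t^{1+2/(d-s)}$ for small $t$.
\item[(b)] If $P_\mu(t)=O(t^2)$, then $\mu$ vanishes on Borel sets of Hausdorff dimension less than $d-2$.
\end{itemize}
\end{corollary}
\begin{proof}
\emph{ad (a):} A $t$-heavy ball has radius at most $Ct^{1/(d-s)}$, and disjoint $t$-heavy balls have total volume at most $t$. This gives the upper bound for $P_\mu$. If $\eps$ is a small multiple of $t^{1/(d-s)}$, every ball of radius $\eps$ centred on $\supp\mu$ is $t$-heavy. A maximal disjoint family of them has at least $C^{-1}\eps^{-s}$ members, which gives the lower bound.

\emph{ad (b):} Let $0<s<d-2$. For small $r$, estimate \eqref{eq:spread2} with $2^dt=|B|r^{d-s}$ gives
\[
\mu(\{x:\mu(B_r(x))\ge r^s\})\le Cr^{d-2-s}.
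\]
By the Borel--Cantelli lemma along $r=2^{-j}$, we have $\mu(B_r(x))=O(r^s)$ for $\mu$-a.e.\ $x$. Hence $\mu$ vanishes on $\Ch^s$-null sets.
\end{proof}

For $d=3$ and $s=0$ we find $t^{5/3}$, the order of the third term in \eqref{eq:ball}. At a point, no shape improves on the order achieved by the ball.

\section{Second topological state derivative along a measure $\mu$}

\subsection{Regular directions and the derivative $d^2_\mu u_\Omega$}

\begin{definition}
For a direction $\mu$ set $\Theta(x,r):=\mu(B_r(x))/(\alpha_mr^m)$. We call $\mu$ regular if
\[
\Theta(x):=\lim_{r\searrow0}\Theta(x,r)\ \text{ exists $\mu$-a.e.}\qquad\text{and}\qquad\int\sup_{r>0}\Theta(x,r)\,d\mu(x)<\infty .
\]
In this case we set $[\mu]:=\Theta\mu$ and define the second topological state derivative as the measure
\[
d^2_\mu u_\Omega:=\frac1{4\pi}\big(\gamma G(c[\mu])-c[\mu]\big).
\]
\end{definition}

\begin{remark}\label{rem:regular}
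\begin{itemize}
\item[(a)] For $d=2$ every direction is regular, with $\Theta(x)=\mu(\{x\})$. For $\mu=\delta_{x_1}$ we obtain the derivative $d^2_{x_1}u_\Omega$ of \cite{St}, with the sign of the Dirac mass that agrees with the adjoint form of the expansion given there.
\item[(b)] Let $\Sigma$ be a finite union of compact subsets of manifolds, and let $\mu=\theta\Ch^m|_\Sigma$ with $\theta\in L^2(\Ch^m|_\Sigma)$. Then $\Theta=\theta$ a.e.\ on $\Sigma$, and $\Theta(x,r)$ is bounded by a constant times the centred maximal function of $\theta$ with respect to $\Ch^m|_\Sigma$. This function lies in $L^2$, so $\mu$ is regular and $[\mu]=\theta^2\Ch^m|_\Sigma$.
\item[(c)] Preiss's theorem \cite{Pr} states that a Radon measure whose $m$-dimensional density exists and is positive and finite almost everywhere is $m$-rectifiable. Restricting a measure to a Borel set preserves its density at almost every point of that set. Hence a regular direction satisfies
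\begin{equation}\label{eq:preiss}
\mu|_{\{\Theta>0\}}=\Theta\,\Ch^m|_\Sigma
\end{equation}
for a Borel set $\Sigma\subset\{0<\Theta<\infty\}$ that is covered by countably many manifolds. For $d=2$ this is obvious.
\end{itemize}
\end{remark}

\begin{definition}
A balayage family for $\mu$ is a family of holes with $\|G(c(\chi_{\omega_t}-\beta_t))\|_{L^1(\Dsf)}=o(t^2)$, where $\beta_t$ is given by \eqref{eq:wt}.
\end{definition}

By Lemmas~\ref{lem:balls} and \ref{lem:spread}, every direction has a balayage family in which each $\omega_t$ is a finite union of disjoint balls. If $\mu$ is singular, one can also take the Hele-Shaw domains $\omega_t=\{w_t>0\}$. For $\mu=\sum_{i=1}^n\mu_i\delta_{x_i}$ and small $t$, these are the balls of volumes $t\mu_i$ centred at the points $x_i$, as in \cite{St}. By Lemma~\ref{lem:identities}, every balayage family satisfies
\begin{equation}\label{eq:Rw}
R_t=\gamma G(cw_t)-cw_t+o(t^2)\quad\text{in }L^1(\Dsf).
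\end{equation}

\begin{theorem}\label{thm:second}
Let $\mu$ be a regular direction.
\begin{itemize}
\item[(a)] We have $t^{-2}w_t\,dx\to\frac1{8\pi}[\mu]$ weakly as $t\searrow0$. Along every balayage family, $\|R_t\|_{L^1(\Dsf)}=O(t^2)$ and
\[
u_t=u_\Omega+t\,d_\mu u_\Omega+\frac{t^2}2d^2_\mu u_\Omega+o(t^2)
\]
when tested with any bounded continuous function on $\Dsf$.
\item[(b)] Let $\omega_j\Subset U$ be arbitrary holes with $t_j:=|\omega_j|\searrow0$ and $\|R_{\omega_j}\|_{L^1(\Dsf)}=O(t_j^2)$. Then every weak$^*$ limit point in $U$ of $2t_j^{-2}|R_{\omega_j}|\,dx$ is at least $\frac{|f_1-f_2|}{4\pi}[\mu]$.
\item[(c)] If $\gamma=0$, then
\[
\lim_{t\searrow0}\frac{\ell_\mu(t)}{t^2}=\frac{|f_1-f_2|}{8\pi}\int\Theta\,d\mu .
\]
\end{itemize}
\end{theorem}

We prove a local lower bound and a matching upper bound for the total mass of $w_t$. Both need smooth functions with a prescribed profile across a manifold that is only $C^1$, and we obtain these by convolution.

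\subsection{Functions with a prescribed profile across a manifold}
A \emph{profile} is a function $F(z)=\vartheta(|z|^2)$ on $\VR^2$ with $\vartheta\in C_c^\infty([0,\infty))$. For a radial function $\Phi$ on $\VR^d=\VR^2\times\VR^m$ we set $\Phi^\flat(z):=\int_{\VR^m}\Phi(z,z')\,dz'$, so that $\Phi^\flat=\Phi$ if $d=2$. For compactly supported $\Phi$ we have $(\Delta\Phi)^\flat=\Delta\Phi^\flat$.

Let $M$ be a manifold and let $b\in C_c(M)$ be non-negative. We write $S:=\supp b$, denote by $S_r$ the closed $r$-neighbourhood of $S$, and define
\[
T_r\Phi(y):=r^{-m}\int_M\Phi\Big(\frac{y-x}r\Big)b(x)\,d\Ch^m(x).
\]
If $\Phi$ is supported in $B_\Lambda$, then $T_r\Phi$ is supported in $S_{\Lambda r}$. Fubini's theorem and a cover of $S$ by $O(r^{-m})$ balls of radius $r$ give
\begin{equation}\label{eq:Tint}
\int T_r\Phi\,dy=r^2\int_{\VR^2}\Phi^\flat\,dz\int_Mb\,d\Ch^m,\qquad|S_r|=O(r^2).
\end{equation}

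\begin{lemma}\label{lem:profile}
\begin{itemize}
\item[(a)] Every profile equals $\Phi^\flat$ for some radial $\Phi\in C_c^\infty(\VR^d)$.
\item[(b)] Let $r_j\to0$ and $y_j\in S_{\Lambda r_j}$. After passing to a subsequence, $y_j\to x\in S$ and there is $z\in\VR^2$ such that
\[
T_{r_j}\Phi(y_j)\to b(x)\Phi^\flat(z)\quad\text{for every radial }\Phi\in C_c(\VR^d).
\]
If all $y_j$ lie in $S$, one can take $z=0$.
\end{itemize}
\end{lemma}
\begin{proof}
\emph{ad (a):} Integrating out one variable acts on $\vartheta$ by $A\vartheta(s):=\int_\VR\vartheta(s+\tau^2)\,d\tau$. This operator maps $C_c^\infty([0,\infty))$ to itself, and polar coordinates give $A^2\vartheta(s)=\pi\int_s^\infty\vartheta$. So $\vartheta=A^2(-\vartheta'/\pi)$, and $A$ and $A^m$ are onto.

\emph{ad (b):} Write $y_j=x_j+r_j\xi_j$ with $x_j\in S$ and $|\xi_j|\le\Lambda$, where $\xi_j=0$ if $y_j\in S$. We may assume that $x_j\to x$ and $\xi_j\to\xi$. Near $x$, the manifold is a $C^1$ graph over its tangent space $\Pi$ at $x$. The area formula and dominated convergence give $T_{r_j}\Phi(y_j)\to b(x)\int_\Pi\Phi(\xi-\xi')\,d\Ch^m(\xi')$. This is the claim, with $|z|=\operatorname{dist}(\xi,\Pi)$.
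\end{proof}

\subsection{The lower bound}

\begin{lemma}\label{lem:lower}
Let $\mu$ be any direction, $\gamma'\ge0$ and $t_j\searrow0$. Suppose that $v_j\in L^1(U)$ satisfy
\[
(-\Delta+\gamma')v_j=t_j\mu-\beta^j\ \text{ in }U,\qquad0\le\beta^j\le1,\qquad\|v_j\|_{L^1(U)}=O(t_j^2),
\]
and that $t_j^{-2}|v_j|\,dx\to\lambda$ weakly$^*$ in $U$. Then on every manifold $M$ the measure $\mu$ has a density $\theta$ with respect to $\Ch^m$, and $\lambda\ge\frac1{8\pi}\theta^2\Ch^m|_M$.
\end{lemma}
\begin{proof}
Let $\vartheta_0:\VR\to[0,1]$ be smooth, equal to $1$ on $(-\infty,0]$ and equal to $0$ on $[1,\infty)$. Given $\eta>0$, the profile $F(z):=\frac14(\pi^{-1}-|z|^2)\,\vartheta_0(\delta\ln|z|)$ satisfies, for small $\delta>0$,
\[
F(0)=\frac1{4\pi},\qquad\int_{\VR^2}F_+\,dz=\frac1{8\pi},\qquad|\Delta F|\le1+\eta .
\]
Choose a profile $F_1\ge F_+$ with $\int F_1\,dz\le\frac1{8\pi}+\eta$. By Lemma~\ref{lem:profile}, (a), we can write $F=\Phi^\flat$ and $F_1=\Phi_1^\flat$ with $\Phi,\Phi_1$ supported in some ball $B_\Lambda$. Fix $b$ as above and a non-negative $\bar b\in C_c(U)$ that equals $b$ on $S$. Set $\varphi_r:=T_r\Phi$, so that $r^2\Delta\varphi_r=T_r\Delta\Phi$.

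By Lemma~\ref{lem:profile}, (b), the functions $\varphi_r$ are uniformly bounded for small $r$ and converge pointwise to $\frac1{4\pi}b\chi_S$. Moreover, there are numbers $\eta_r\to0$ such that
\begin{equation}\label{eq:uniform}
|r^2(-\Delta+\gamma')\varphi_r|\le(1+\eta)\bar b+\eta_r,\qquad(\varphi_r)_+\le T_r\Phi_1+\eta_r\chi_{S_{\Lambda r}}.
\end{equation}
Indeed, suppose that one of these inequalities failed by a fixed amount at points $y_j\in S_{\Lambda r_j}$ with $r_j\to0$. The same lemma would give $b(x)|\Delta F(z)|>(1+\eta)b(x)$ or $b(x)F_+(z)>b(x)F_1(z)$, and both are impossible.

Now let $\kappa>0$ and $r^2=\kappa t_j$. We test the equation with $\kappa t_j^{-1}\varphi_r$ and use $0\le\beta^j\le1$ to obtain
\[
\kappa\int\varphi_r\,d\mu-\frac{\kappa^2}{r^2}\int(\varphi_r)_+\,dx\le t_j^{-2}\int v_j\,r^2(-\Delta+\gamma')\varphi_r\,dx .
\]
By \eqref{eq:Tint} and \eqref{eq:uniform}, letting $j\to\infty$ gives
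\[
\frac\kappa{4\pi}\int_Mb\,d\mu-\kappa^2\Big(\frac1{8\pi}+\eta\Big)\int_Mb\,d\Ch^m\le(1+\eta)\int\bar b\,d\lambda .
\]
Let $\eta\searrow0$ and $\bar b\searrow b\chi_S$. Since $b$ is arbitrary,
\[
2\kappa\mu\le\kappa^2\Ch^m+8\pi\lambda\quad\text{as measures on $M$, for all }\kappa>0 .
\]
Letting $\kappa\to\infty$ shows that $\mu$ vanishes on the $\Ch^m$-null subsets of $M$, so $\theta$ exists. Almost everywhere on $M$, the density of the absolutely continuous part of $8\pi\lambda|_M$ is at least $2\kappa\theta-\kappa^2$ for all rational $\kappa>0$. It is therefore at least $\theta^2$.
\end{proof}

\subsection{The upper bound}
We first note that for a direction $\mu$, a measure $0\le\nu\le\mu$ and $t>0$,
\begin{equation}\label{eq:maximal}
\int w[t\nu]\,dx\le CP_\nu(2^dt)\le Ct^2\int\sup_{r\le Ct^{1/d}}\Theta(x,r)\,d\nu(x).
\end{equation}
Indeed, a ball $B'$ of radius $\eps$ that is $2^dt$-heavy for $\nu$ satisfies $\eps^d\le Ct\nu(B')$. It also satisfies $\eps^2\le Ct\,\Theta(x,2\eps)$ for every $x\in B'$. We multiply these two inequalities and sum over a disjoint family.

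\begin{lemma}\label{lem:upper}
For a finite positive measure $\nu$ with compact support set
\[
Q(\nu):=\limsup_{t\searrow0}t^{-2}\int w[t\nu]\,dx.
\]
\begin{itemize}
\item[(a)] If $K$ is a compact subset of a manifold $M$, then $Q(\Ch^m|_K)\le\frac1{8\pi}\Ch^m(K)$.
\item[(b)] If $\mu$ is a regular direction, then $Q(\mu)\le\frac1{8\pi}\int\Theta\,d\mu$.
\end{itemize}
\end{lemma}
\begin{proof}
The functional $Q$ is monotone and homogeneous of degree two. For $0<\delta<1$, the function $(1-\delta)w[t\nu_1/(1-\delta)]+\delta w[t\nu_2/\delta]$ is a supersolution for $t(\nu_1+\nu_2)$. Hence
\begin{equation}\label{eq:Qconvex}
Q(\nu_1+\nu_2)\le\frac{Q(\nu_1)}{1-\delta}+\frac{Q(\nu_2)}\delta .
\end{equation}
If $\nu_1$ and $\nu_2$ have disjoint supports, then $w[t\nu_1]+w[t\nu_2]$ is a supersolution for small $t$, by the support statement in Lemma~\ref{lem:spread}. In that case
\begin{equation}\label{eq:Qdisjoint}
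Q(\nu_1+\nu_2)\le Q(\nu_1)+Q(\nu_2).
\end{equation}

\emph{ad (a):} Let $b\in C_c(M)$ with $\chi_K\le b\le1$, let $\nu:=b\Ch^m|_M$ and fix $\eta>0$. Smoothing the characteristic function of the disc of area one gives a profile $F=\Phi^\flat$ with
\[
0\le F\le1,\qquad\int F\,dz=1,\qquad\frac14\int|z|^2F\,dz\le\frac1{8\pi}+\eta .
\]
Set $k:=E-E*\Phi$. By Newton's theorem, $k$ and $\Phi$ are supported in a common ball $B_\Lambda$. The function $k$ is radial and continuous with values in $(-\infty,\infty]$, and $\Delta k=\Phi-\delta_0$. Its marginal $k^\flat$ is the compactly supported solution of $\Delta k^\flat=F-\delta_0$ in $\VR^2$. Since $F$ is a radial probability density, $k^\flat\ge0$, with $k^\flat(0)=\infty$. Testing with $|z|^2$ gives $\int k^\flat\,dz=\frac14\int|z|^2F\,dz$.

We apply Lemma~\ref{lem:profile}, (b), to $\Phi$ and to $\min(k,n)$, and then let $n\to\infty$. As in \eqref{eq:uniform} we obtain positive numbers $\eta_r\to0$ with
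\[
T_r\Phi\le1+\eta_r,\qquad T_rk\ge-\eta_r\chi_{S_{\Lambda r}}.
\]
Choose smooth functions $\zeta_r$ with $\chi_{S_{\Lambda r}}\le\zeta_r\le\chi_{S_{(\Lambda+1)r}}$ and $|\Delta\zeta_r|\le Cr^{-2}$. Then $w:=r^2(T_rk+\eta_r\zeta_r)$ is non-negative, and for small $r$,
\[
r^2\nu+\Delta w=T_r\Phi+\eta_rr^2\Delta\zeta_r\le1+\eta .
\]
So $w/(1+\eta)$ is a supersolution for $t\nu$ with $t=r^2/(1+\eta)$. By \eqref{eq:Tint},
\[
Q(\Ch^m|_K)\le Q(\nu)\le(1+\eta)\Big(\frac1{8\pi}+\eta\Big)\int_Mb\,d\Ch^m .
\]
It remains to let $\eta\searrow0$ and $b\searrow\chi_K$.

\emph{ad (b):} Let $\eta>0$. By \eqref{eq:preiss} and inner regularity, there are finitely many disjoint compact sets $K_i\subset\Sigma$, each contained in a manifold, and numbers $\theta_i$ such that
\[
\Theta\le\theta_i\le(1+\eta)\Theta\ \text{ on }K_i,\qquad\int\Theta\,d\mu'\le\eta,
\]
where $\mu'$ is the restriction of $\mu$ to the complement of $\bigcup_iK_i$. Then $\mu\le\sum_i\theta_i\Ch^m|_{K_i}+\mu'$. By \eqref{eq:maximal} and dominated convergence, $Q(\mu')\le C\eta$. Now (a), \eqref{eq:Qconvex} and \eqref{eq:Qdisjoint} give
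\[
Q(\mu)\le\frac{(1+\eta)^2}{8\pi(1-\delta)}\int\Theta\,d\mu+\frac{C\eta}\delta .
\]
We let first $\eta$ and then $\delta$ tend to zero.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:second}]
\emph{ad (a):} For small $t$, the measures $t^{-2}w_t\,dx$ have bounded mass and are supported in a fixed compact subset of $U$. Let $\lambda$ be a limit point. Lemma~\ref{lem:lower} with $\gamma'=0$ and \eqref{eq:preiss} give $\lambda\ge\frac1{8\pi}[\mu]$. By Lemma~\ref{lem:upper}, the mass of $\lambda$ is at most that of $\frac1{8\pi}[\mu]$, so the two measures agree. The remaining claims follow from \eqref{eq:Rw}.

\emph{ad (b):} Apply Lemma~\ref{lem:lower} with $\gamma'=\gamma$ and $v_j=-R_{\omega_j}/c$, and use \eqref{eq:preiss}.

\emph{ad (c):} The upper bound follows from (a) and \eqref{eq:Rw}. The lower bound follows from (b), applied to almost minimising holes.
\end{proof}

\begin{corollary}
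Let the support of a direction $\mu$ lie in a manifold $M$. Then $P_\mu(t)=O(t^2)$ if and only if $\mu=\theta\Ch^m|_M$ with $\theta\in L^2(\Ch^m|_M)$.
\end{corollary}
\begin{proof}
If $P_\mu(t)=O(t^2)$, then Lemma~\ref{lem:lower} applies to a subsequence of $w_t$, by \eqref{eq:spread1}. The converse follows from Remark~\ref{rem:regular}, (b), and \eqref{eq:maximal}.
\end{proof}

\subsection{Directions without a density}
On a fractal, the limit $\Theta(x)$ need not exist. Often the order-two density \cite{BF}
\[
\overline\Theta(x):=\lim_{r\searrow0}\frac1{|\ln r|}\int_r^1\Theta(x,\rho)\,\frac{d\rho}\rho
\]
exists instead. This is the case almost everywhere for the normalised measure $\Ch^m$ on a strongly separated self-similar set of dimension $m$; see \cite{Za}. The density ratios of this measure are bounded. We show that the constant $\frac1{8\pi}$ persists, by relating the mass of $w_t$ to the logarithmic divergence of the Newtonian energy.

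\begin{theorem}\label{thm:log}
Let $d\ge3$. Let $\mu$ be a direction such that $\sup_{x,r}\Theta(x,r)<\infty$ and $\overline\Theta$ exists $\mu$-a.e. Then for every $\varphi\in C(\VR^d)$,
\[
\lim_{\tau\searrow0}\frac1{|\ln\tau|}\int_\tau^1\Big(t^{-2}\int\varphi\,w_t\,dx\Big)\frac{dt}t=\frac1{8\pi}\int\varphi\,\overline\Theta\,d\mu .
\]
\end{theorem}
\begin{proof}
By \eqref{eq:maximal} we have $\int w_t\,dx\le Ct^2$, so it suffices to treat $0\le\varphi\in C_c^\infty(\VR^d)$. For $t\le1$ set
\[
z_t:=w_t/t,\qquad\sigma_t:=\beta_t/t=\mu+\Delta z_t,\qquad V_t:=E*\sigma_t=E*\mu-z_t .
\]
The function $z_t$ is the smallest non-negative solution of $\mu+\Delta z\le1/t$, so it increases with $t$. Since $\sigma_t$ is a probability density bounded by $1/t$, we have $V_t\ge0$ and $V_t+|\nabla V_t|\le Ct^{-1+1/d}$. Define
\[
I(t):=\int\varphi V_t\sigma_t\,dx,\qquad A(t):=\int\varphi z_t\,dx,\qquad A_1(t):=\int z_t\,dx .
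\]
The functions $A$ and $A_1$ are non-decreasing and bounded by $Ct$. We compute $I(\tau)$ in two ways.

\emph{Step 1.} Let $s<t$ and $v:=z_t-z_s=V_s-V_t$. Then $v$ has compact support, $0\le v\le V_s$ and $-\Delta v=\sigma_s-\sigma_t$. Integration by parts gives
\begin{align*}
I(s)-I(t)&=\int\varphi v(\sigma_s+\sigma_t)\,dx-\int v\,(2\nabla\varphi\cdot\nabla V_t+V_t\Delta\varphi)\,dx,\\
\int\varphi v(\sigma_s-\sigma_t)\,dx&=\int\varphi|\nabla v|^2\,dx-\frac12\int v^2\Delta\varphi\,dx .
\end{align*}
We have $\sigma_s+\sigma_t\le2/s$, and $\sigma_t=1/t$ a.e.\ on $\{v>0\}$ by Lemma~\ref{lem:balayage}. With $e:=Cs^{-1+1/d}(A_1(t)-A_1(s))$ it follows that
\[
\frac2t\big(A(t)-A(s)\big)-e\le I(s)-I(t)\le\frac2s\big(A(t)-A(s)\big)+e .
\]
We sum over a partition of $[\tau,1]$ and let its mesh tend to zero. The errors add up to $C\int_\tau^1t^{-1+1/d}\,dA_1(t)$, which is bounded uniformly in $\tau$ because $A_1(t)\le Ct$. Hence
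\begin{equation}\label{eq:I1}
I(\tau)=2\int_\tau^1\frac{dA(t)}t+O(1)=2\int_\tau^1\Big(t^{-2}\int\varphi w_t\,dx\Big)\frac{dt}t+O(1).
\end{equation}

\emph{Step 2.} Let $r:=\sqrt\tau$ and $\widetilde V:=(E-k_r)*\mu$. This is the potential of the probability density $\mu*\chi_{B_r}/|B_r|$, which is bounded by $C/\tau$. Therefore $|\Delta(\varphi\widetilde V)|\le C/\tau$. Moreover, $\|V_\tau-\widetilde V\|_{L^1}\le\|z_\tau\|_{L^1}+\|k_r\|_{L^1}\le C\tau$. Using $\sigma_\tau\le1/\tau$ and then $\sigma_\tau-\mu=\Delta z_\tau$, we find
\[
I(\tau)=\int\varphi\widetilde V\sigma_\tau\,dx+O(1)=\int\varphi\widetilde V\,d\mu+O(1).
\]
The kernel $E-k_r$ equals $E$ outside $B_r$ and is $O(r^{-m})$ inside. Since $E(x)=\frac1{d\alpha_d}\int_{|x|}^\infty\rho^{1-d}\,d\rho$ and $d\alpha_d=2\pi\alpha_m$, Fubini's theorem gives
\[
\widetilde V(x)=\frac1{2\pi}\int_r^1\Theta(x,\rho)\,\frac{d\rho}\rho+O(1)
\]
uniformly in $x$. By dominated convergence, $I(\tau)/|\ln\tau|\to\frac1{4\pi}\int\varphi\overline\Theta\,d\mu$. Comparison with \eqref{eq:I1} proves the theorem.
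\end{proof}

\section{Taylor expansion of cost functionals along measures}
We treat both cost functionals at once. For $J=J_1$ let $Y:=\Dsf$ and $u_r\in H^1(\Dsf)\cap C(\Dsf)$, which is the class of targets used in \cite{St}. For $J=J_2$ let $Y:=\Gamma_N$ and $u_r\in L^2(\Gamma_N)$. The adjoint $p\in H^1_\Gamma(\Dsf)$ and the topological derivative are given by
\[
a(p,\varphi)=-\int_Y2(u_\Omega-u_r)\varphi\quad\text{for all }\varphi\in H^1_\Gamma(\Dsf),\qquad DJ(\Omega)=-cp .
\]
By interior regularity, $u_\Omega$ and $p$ belong to $C^1(\Dsf)$, and $\Delta p$ is continuous in $\Dsf$.

\subsection{From the state to the cost functional}

\begin{lemma}\label{lem:cost}
Let a family of holes satisfy $\|R_t\|_{L^1(\Dsf)}=O(t^2)$. Let $\zeta\in C_c^\infty(U)$ be equal to one near a compact set that contains $\supp\mu$ and all $\omega_t$. Then $d_\mu u_\Omega\in H^{3/4}(\Dsf)$, and for $J\in\{J_1,J_2\}$,
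\[
J(\Omega_t)=J(\Omega)+t\int DJ(\Omega)\,d\mu-\int_\Dsf R_t\,L(\zeta p)\,dx+t^2\int_Y(d_\mu u_\Omega)^2+o(t^2).
\]
\end{lemma}
\begin{proof}
We have $J(\Omega_t)-J(\Omega)=\int_Y2(u_\Omega-u_r)(u_t-u_\Omega)+\int_Y(u_t-u_\Omega)^2$. The first integral equals $-a(p,u_t-u_\Omega)=-\int_{\omega_t}cp\,dx$. By Lemma~\ref{lem:identities} with $f=-c\zeta p$, this is $t\int DJ(\Omega)\,d\mu-\int_\Dsf R_tL(\zeta p)\,dx$.

For the second integral set $q_t:=(u_t-u_\Omega)/t$, so that $\|q_t-d_\mu u_\Omega\|_{L^1}\le Ct$. For $t/2\le s\le t$, the function $v:=q_t-q_s\in H^1_\Gamma(\Dsf)$ satisfies $\|v\|_{L^1}\le Ct$, and thus
\[
a(v,v)=\int_\Dsf c\Big(\frac{\chi_{\omega_t}}t-\frac{\chi_{\omega_s}}s\Big)v\,dx\le C .
\]
Nash's inequality gives $\|v\|_{L^2}\le Ct^{2/(d+2)}$, and interpolation with $H^1$ gives $\|v\|_{H^{3/4}}\le Ct^{1/(2d+4)}$. Summing over dyadic scales, we see that $q_t\to d_\mu u_\Omega$ in $H^{3/4}(\Dsf)$. This implies convergence in $L^2(Y)$ for both choices of $Y$.
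\end{proof}

\subsection{Absence of the intermediate term for $J_1(\Omega)$}

\begin{theorem}\label{thm:criterion}
For a direction $\mu$ the following statements are equivalent.
\begin{itemize}
\item[(a)] There is a family of holes such that, for every target $u_r\in H^1(\Dsf)\cap C(\Dsf)$,
\begin{equation}\label{eq:nointermediate}
J_1(\Omega_t)=J_1(\Omega)+t\int DJ_1(\Omega)\,d\mu+O(t^2).
\end{equation}
\item[(b)] There is a family of holes with $\|R_t\|_{L^1(\Dsf)}=O(t^2)$.
\item[(c)] $P_\mu(t)=O(t^2)$ as $t\searrow0$.
\end{itemize}
\end{theorem}
\begin{proof}
If (c) holds, then every balayage family satisfies (b), by \eqref{eq:spread1} and \eqref{eq:Rw}. Every family as in (b) satisfies (a), by Lemma~\ref{lem:cost}.

Assume (a). The target $u_r=u_\Omega$ gives $\|u_t-u_\Omega\|_{L^2}^2=O(t^2)$. Let $\phi$ belong to the Banach space of bounded continuous functions in $H^1(\Dsf)$. The target $u_r=u_\Omega-\phi/2$ then gives $\int_\Dsf\phi R_t\,dx=O(t^2)$. Since also $\|R_t\|_{L^1}\le Ct$, the quotient $t^{-2}\int_\Dsf\phi R_t\,dx$ is bounded on all of $(0,t_0]$. By the Banach--Steinhaus theorem, the hypothesis of Lemma~\ref{lem:test}, (c), holds with one constant $\Lambda$ for all $t$. Hence
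\begin{equation}\label{eq:N}
N(\omega_t)=O(t^2),
\end{equation}
and (c) follows from Lemma~\ref{lem:test}, (a).
\end{proof}

\begin{remark}
The necessity of (c) uses the whole class of targets. We do not claim it for a single target, for smooth targets only, or for $J_2$. For instance, $DJ_2(\Omega)$ is harmonic in $U$ if $\gamma=0$, and then a ball in $\VR^3$ produces no intermediate term in $J_2$.
\end{remark}

\subsection{Taylor expansion of $J_1(\Omega)$ and $J_2(\Omega)$}

\begin{theorem}\label{thm:taylor}
Let $J\in\{J_1,J_2\}$.
\begin{itemize}
\item[(a)] Let $\mu$ be a regular direction. Along every balayage family,
\begin{equation}\label{eq:taylor}
\begin{split}
J(\Omega_t)=J(\Omega)&+t\int DJ(\Omega)\,d\mu\\
&+\frac{t^2}2\Big(\int_Y2(d_\mu u_\Omega)^2+\frac1{4\pi}\int\Delta DJ(\Omega)\,d[\mu]\Big)+o(t^2).
\end{split}
\end{equation}
\item[(b)] Let $\mu$ be singular with respect to Lebesgue measure and satisfy the assumptions of Theorem~\ref{thm:log}. Along $\omega_t=\{w_t>0\}$, with $t_0$ small,
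\[
\begin{split}
\lim_{\tau\searrow0}\frac1{|\ln\tau|}\int_\tau^{t_0}\frac2{t^2}\Big(J(\Omega_t)&-J(\Omega)-t\int DJ(\Omega)\,d\mu\Big)\frac{dt}t\\
&=\int_Y2(d_\mu u_\Omega)^2+\frac1{4\pi}\int\overline\Theta\,\Delta DJ(\Omega)\,d\mu .
\end{split}
\]
\end{itemize}
\end{theorem}
\begin{proof}
In both cases $\int w_t\,dx=O(t^2)$ by \eqref{eq:maximal}, so Lemma~\ref{lem:cost} applies. For small $t$ we have $\zeta=1$ near $\supp w_t$, and \eqref{eq:Rw} gives
\[
-\int_\Dsf R_tL(\zeta p)\,dx=\int cw_t\,(Lp-\gamma p)\,dx+o(t^2)=\int w_t\,\Delta DJ(\Omega)\,dx+o(t^2).
\]
Now (a) follows from Theorem~\ref{thm:second} and (b) from Theorem~\ref{thm:log}.
\end{proof}

For $d=2$ and finitely many atoms, \eqref{eq:taylor} is the expansion of \cite{St} along a ray in the space of ball volumes. The term containing $[\mu]$ is the jump of the topological Hessian on its diagonal.

\begin{remark}
Every compact set $K\subset U$ with $\Ch^{d-2}(K)>0$ carries a direction that admits a second order Taylor expansion. Indeed, Frostman's lemma gives a direction $\mu$ on $K$ with bounded density ratios. Set $w:=t\mu*k_r$ with $r=\Lambda\sqrt t$. For large $\Lambda$ we have $0\le t\mu+\Delta w\le1$, and $t^{-2}w\,dx\to\frac{\Lambda^2}{2(d+2)}\mu$. Approximating $t\mu+\Delta w$ by Lemma~\ref{lem:balls} and repeating the last proof gives \eqref{eq:taylor} with $\frac{4\pi\Lambda^2}{d+2}\mu$ in place of $[\mu]$. In particular, the threshold $d-2$ in Corollary~\ref{cor:dimension} is sharp.
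\end{remark}

\subsection{The number of holes in dimension $d\ge3$}

\begin{theorem}
Let $d\ge3$.
\begin{itemize}
\item[(a)] Let a family of holes satisfy \eqref{eq:nointermediate} for some direction $\mu$ and all targets in $H^1(\Dsf)\cap C(\Dsf)$. If $\omega_t$ is a union of $n(t)$ disjoint balls, then $n(t)\ge C^{-1}t^{1-d/2}$ for small $t$.
\item[(b)] If $\mu$ is the uniform measure on a closed $(d-2)$-dimensional cube in $U$, there is such a family with $n(t)=O(t^{1-d/2})$.
\end{itemize}
\end{theorem}
\begin{proof}
\emph{ad (a):} Let $B_{\eps_i}(x_i)$ be the balls of $\omega_t$. If one of them is not $2^{d+1}t$-heavy, then it is unbalanced, because
\[
\int_{\omega_t}\psi_{x_i,\eps_i}\,dy\ge2^{-d}|B_{\eps_i}|\qquad\text{and}\qquad t\int\psi_{x_i,\eps_i}\,d\mu<2^{-d-1}|B_{\eps_i}|.
\]
By Theorem~\ref{thm:criterion} and \eqref{eq:N}, we get $\sum_i\eps_i^{d+2}\le P_\mu(2^{d+1}t)+N(\omega_t)\le Ct^2$. H\"older's inequality gives
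\[
t=|B|\sum_i\eps_i^d\le C\,n(t)^{2/(d+2)}\,t^{2d/(d+2)},
\]
which is the claim.

\emph{ad (b):} Divide the cube into $j^m$ congruent cells. Let $\mu_j$ be the probability measure given by the two-point tensor Gauss rule on each cell. It has $n=(2j)^m$ atoms of equal mass, at mutual distances at least $C^{-1}j^{-1}$. On a reference cell, the error of the rule is a measure that annihilates all polynomials of degree three. Its Newtonian potential is therefore $O(|x|^{-d-2})$ at infinity and lies in $L^1(\VR^d)$. By scaling, $V:=E*(\mu_j-\mu)$ satisfies $\|V\|_{L^1}\le Cj^{-2}$. Let $\zeta\in C_c^\infty(U)$ equal one near the cube. For $\phi\in C_c^\infty(\Dsf)$ we have
\[
\Big|\int cG\phi\,d(\mu_j-\mu)\Big|=\Big|\int V\,\Delta(c\zeta G\phi)\,dx\Big|\le Cj^{-2}\|\phi\|_{L^\infty},
\]
and so $\|G(c(\mu_j-\mu))\|_{L^1(\Dsf)}\le Cj^{-2}$.

Now let $j:=\lfloor\kappa t^{-1/2}\rfloor$, and let $\omega_t$ be the union of the balls of volume $t/n$ centred at the atoms. Their radius $\eps$ satisfies $(j\eps)^d\le Ctj^2\le C\kappa^2$, so they are disjoint if $\kappa>0$ is fixed small enough. By \eqref{eq:kr}, $\chi_{\omega_t}-t\mu_j=\Delta(t\mu_j*k_\eps)$. Lemma~\ref{lem:identities} then gives $\|R_t\|_{L^1(\Dsf)}\le Ct(\eps^2+j^{-2})=O(t^2)$, and Lemma~\ref{lem:cost} completes the proof.
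\end{proof}

\section*{Conclusion}
For perturbations of the right hand side, the difference between two and three dimensions observed in \cite{St} is a matter of codimension. The intermediate term can be removed from $J_1$ for all targets in $H^1\cap C$ exactly when the limit measure of the holes satisfies $P_\mu(t)=O(t^2)$. In $\VR^3$ this excludes points and admits $C^1$ curves with square integrable densities. Along regular directions, partial balayage gives a second order Taylor expansion with the planar constant $\frac1{4\pi}$, and the concentration in the remainder of the state is as small as possible.

We have not determined which of the remaining directions with $P_\mu(t)=O(t^2)$ admit holes whose second difference quotients converge, rather than merely stay bounded. It would also be interesting to find the analogue of $[\mu]$ when the holes change the differential operator, where their shape already matters at first order.

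\end{document}
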